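\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Secure Degrees of Freedom of Gaussian Interference Channels with Imprecisely Known Direct Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
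Interference alignment reaches $K/2$ degrees of freedom (d.o.f.) on the
$K$-user Gaussian interference channel without using the direct gains at
the transmitters. The scheme of Xie and Ulukus, which reaches the optimal
$\frac{K(K-1)}{2K-1}$ secure d.o.f., uses all of them exactly. We ask how
much of this knowledge is necessary. Let $K\ge3$, and let the cross gains
and the eavesdropper's gains be known and non-zero. Let the $i$th direct
gain differ from a known generic value by $P^{-\alpha_i/2}$ times an
unknown i.i.d.~error with bounded support and density, where $P$ is the
power and $0\le\alpha_1\le\cdots\le\alpha_K\le1$. With an external
eavesdropper, we prove that the sum secure d.o.f.~is exactly
$\frac{K-1+\mu}{2}$, where $\mu$ is the value at $K-1$ of the lower convex
envelope of the points
$(0,0),(2,\alpha_1),\ldots,(2K-2,\alpha_{K-1}),(2K-1,\alpha_K)$.
With confidential messages, with or without the eavesdropper, we find the
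exact value when $\alpha_K\in\{0,1\}$, and the value to within
$\frac{1-\alpha_K}{2K-2}$ otherwise. In all three models,
$\frac{K(K-1)}{2K-1}$ is attained if and only if $\alpha_K=1$ and
$\alpha_m\ge\frac{2m}{2K-1}$ for every $m<K$. The converse shows that an
uncertain direct gain forces a receiver to resolve part of the jamming of
its own transmitter. The achievable scheme gives the jammers different
amplitudes and lets their signals overlap across power levels.
\end{abstract}

\section{Introduction}

Information-theoretic security goes back to Shannon \cite{shannon}, and
its noisy-channel form to Wyner \cite{wyner} and to Csisz\'ar and K\"orner
\cite{ck}. For Gaussian networks with several independent transmitters,
secrecy capacities are rarely known, and much of the literature studies
their high-power slope, the secure degrees of freedom (d.o.f.). For the
$K$-user interference channel (IC), three secrecy requirements are
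standard. The messages may have to be hidden from an external eavesdropper
(IC-EE), from the unintended receivers (IC-CM), or from both (IC-CM-EE).

He and Yener \cite{heyener} obtained positive secure d.o.f.~for the IC-CM
with lattice codes. Combining interference alignment \cite{cj,motahari}
with wiretap coding gave sums of $\frac{K(K-2)}{2K-2}$ for the IC-CM
\cite{koyluoglu} and $\frac{K-1}{2}$ for the IC-EE
\cite{koyluoglu,xu-compound}. Xie and Ulukus \cite{xu}, extending their
two-user result \cite{xu-onehop}, improved on both values. They proved
that all three models have $\frac{K(K-1)}{2K-1}$ sum secure d.o.f.~for
almost all gains.

This improvement uses a resource that ordinary alignment does not. The
transmit directions of \cite{cj,motahari} are built from cross gains. In
\cite{xu}, the directions jammed by user $i$ also contain powers of the
direct gain $h_{ii}$. As a result, the jamming of user $i$ falls into the
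interference at receiver $i$ and takes up no additional space there. Since
the other users send their messages along the same directions, every
transmitter must know every direct gain. It is therefore natural to ask how
accurately the direct gains must be known for the sake of secrecy.

Earlier work on secrecy with imperfect channel knowledge places the
uncertainty elsewhere. The closest result is due to Mukherjee, Xie and
Ulukus \cite{mxu}: if all legitimate gains are known and the eavesdropper's
gains are not, then the IC-EE has $\frac{K-1}{2}$ sum secure d.o.f.
Reference \cite{seif} gives achievable schemes under delayed channel
knowledge, and \cite{chan} solves the two-user Z-channel when all gains are
known to finite precision. Here, the cross gains and the eavesdropper's
gains are known exactly, so that interference can be aligned at every
receiver and jamming can be aligned at the eavesdropper. Only the direct
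gains are uncertain, the $i$th one by an i.i.d.~error of order
$P^{-\alpha_i/2}$. For $K\ge3$ and generic nominal direct gains, our
contribution has three parts:

\begin{enumerate}
\item We find the sum secure d.o.f.~of the IC-EE for every profile
$(\alpha_1,\ldots,\alpha_K)\in[0,1]^K$. If at least $\frac{K-1}{2}$ of the
exponents are zero, then knowledge of the remaining direct gains is
worthless in this model. At the other extreme, the full
$\frac{K(K-1)}{2K-1}$ requires only one direct gain to be known down to the
noise level; the exact requirement, in all three models, is a staircase of
precisions. When all exponents are zero, the two older values
$\frac{K-1}{2}$ and $\frac{K(K-2)}{2K-2}$ are exactly optimal, and so the
three models no longer agree. For the IC-CM and IC-CM-EE with
$0<\max_i\alpha_i<1$, our bounds leave a gap of less than $\frac{1}{2K-2}$.

\item For the converse: Jamming can disappear at its own receiver by
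alignment, or by falling into power levels that are already full. We
separate these two effects by a \emph{floor lemma}, which builds on the
aligned images method of Davoodi and Jafar \cite{dj,dj-sumset}. It assigns
to each receiver a floor, which may depend on time and on the codewords.
The receiver needs nothing below its floor, and it can recover all of its
transmitter's signal, including the jamming, that lies more than $\alpha_i$
above the floor. We then apply the \emph{secrecy penalty} and \emph{role of
a helper} arguments of \cite{xu-onehop,xu} in the layers between the
floors.

\item For achievability: We keep the jamming pattern of \cite{xu}, but give
the directions jammed by user $i$ an amplitude of about $P^{\alpha_i/2}$.
The resulting signals are not decoded layer by layer. Space that a receiver
saves at low power levels is used to resolve signals sent at high power
levels.
\end{enumerate}

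\section{System Model, Definitions and the Results}

Let $K\ge3$. At time $t$, the legitimate receivers and the eavesdropper
observe
\begin{align}
Y_i(t)&=h_{ii}(t)X_i(t)+\sum_{j\ne i}h_{ji}X_j(t)+N_i(t),
   \qquad i=1,\ldots,K\\
Z(t)&=\sum_{j=1}^K g_jX_j(t)+N_0(t)
\end{align}
where the noises are independent standard Gaussians and each input has
average power at most $P$. We also write $Y_0=Z$. The cross gains $h_{ji}$
and the gains $g_j$ are non-zero real constants. The direct gains are
\begin{equation}
h_{ii}(t)=\hat h_i+P^{-\alpha_i/2}G_i(t)
\end{equation}
where the $\hat h_i$ are constants. The errors $G_i(t)$ are independent
across $i$ and i.i.d.~in $t$. Their distributions do not depend on $P$ and
have bounded support and bounded density. Thus $\alpha_i=0$ means finite
precision, and $\alpha_i=1$ means that the effect of the error is at the
noise level. We label the users so that
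\begin{equation}
0=\alpha_0\le\alpha_1\le\cdots\le\alpha_K\le1
\end{equation}

All nodes know the constants. The receivers and the eavesdropper also know
the collection $\bG$ of all errors, while the transmitters do not. Every
entropy and mutual information below is conditioned on $\bG$, and we omit
this from the notation. Boldface letters denote sequences of length $n$,
which are multiplied entrywise. Logarithms are to base $2$.

The messages $W_1,\ldots,W_K$ are independent and uniform, with rates
$R_1,\ldots,R_K$. Transmitter $i$ forms $\bX_i$ from $W_i$ and private
randomness. A rate tuple is achievable if, for every $\epsilon>0$, some
code has error probability at most $\epsilon$ at each receiver and
satisfies the following:
\begin{enumerate}
\item[1)] in the IC-EE, $I(W_1^K;\bZ)\le n\epsilon$;
\item[2)] in the IC-CM, $I(W_{-j};\bY_j)\le n\epsilon$ for $j=1,\ldots,K$;
\item[3)] in the IC-CM-EE, both conditions.
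\end{enumerate}
Here $W_1^K$ denotes all messages, and the subscript $-j$ denotes all users
except $j$. The sum secure d.o.f.~is the limit as $P\to\infty$ of the sum
secrecy capacity divided by $\frac12\log P$. We denote it by $D_{\rm EE}$,
$D_{\rm CM}$ and $D_{\rm CM\text{-}EE}$. Where our bounds do not meet, they
apply to both the lower and the upper limit.

Let $\mathbb F$ be the field generated by the cross gains and the $g_j$; in
the IC-CM, take $g_j=1$. We call the nominal direct gains \emph{generic} if
\begin{equation}\label{eq:generic}
\hat h_i\notin\mathbb F(\hat h_k)\qquad\text{for all } i\ne k
\end{equation}
These fields are countable. Hence, whatever the other gains are,
\eqref{eq:generic} holds for almost all $(\hat h_1,\ldots,\hat h_K)$. It is
used only for achievability.

Put $p_m=\min\{2m,2K-1\}$ for $0\le m\le K$. Let $\mu$ be the value at
$K-1$ of the lower convex envelope of the points $(p_m,\alpha_m)$, that is,
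\begin{equation}\label{eq:mu}
\mu=\min_{m_1,m_2:\;p_{m_1}\le K-1<p_{m_2}}
\frac{(p_{m_2}-K+1)\,\alpha_{m_1}+(K-1-p_{m_1})\,\alpha_{m_2}}
     {p_{m_2}-p_{m_1}}
\end{equation}

\begin{theorem}\label{thm:ee}
For $K\ge3$, generic nominal direct gains and every profile of exponents,
\begin{equation}
D_{\rm EE}=\frac{K-1+\mu}{2}
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:cm}
Under the same assumptions,
\begin{equation}
\frac{K-1+\mu}{2}-\frac{1-\alpha_K}{2K-2}
\le D_{\rm CM\text{-}EE}\le D_{\rm CM}\le\frac{K-1+\mu}{2}
\end{equation}
If $\alpha_K\in\{0,1\}$, then both quantities equal the lower bound. In
particular, both equal $\frac{K(K-2)}{2K-2}$ when $\alpha_K=0$.
\end{theorem}

For example, three users have
$D_{\rm EE}=1+\min\{\frac{\alpha_1}{2},\frac{\alpha_2}{4},\frac{\alpha_3}{5}\}$.

\begin{corollary}
Under the same assumptions:
\begin{enumerate}
\item[(a)] In each of the three models, the sum secure d.o.f.~is
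$\frac{K(K-1)}{2K-1}$ if and only if $\alpha_K=1$ and
$\alpha_m\ge\frac{2m}{2K-1}$ for all $m<K$.
\item[(b)] $D_{\rm EE}=\frac{K-1}{2}$ if and only if at least
$\frac{K-1}{2}$ of $\alpha_1,\ldots,\alpha_K$ are zero.
\item[(c)] If $L\ge1$ exponents equal $1$ and the others equal $0$, then
all three models have sum secure d.o.f.\
$\max\{\frac{K-1}{2},\frac{K(L-1)}{2L-1}\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The value in (a) corresponds to $\mu=\frac{K-1}{2K-1}$. The envelope is
convex and lies on or below the segment from $(0,0)$ to $(2K-1,1)$. It
meets this segment at the interior point $K-1$ only if it is the whole
segment, which is the stated condition. Then $\alpha_K=1$, and the bounds
of Theorem~\ref{thm:cm} meet. Part (b) is read off from \eqref{eq:mu}. In
(c), the envelope is zero up to $2(K-L)$ and then rises linearly to
$(2K-1,1)$, so that $\mu=\frac{(2L-K-1)^+}{2L-1}$.
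\end{proof}

\section{Preliminaries}

\subsection{Cuts}

Let $q=\lceil\frac12\log P\rceil$, with $P$ large. We write $x\lesssim y$
for $x\le y+O(n\log q)$. Implied constants never depend on $n$, $P$ or the
code.

A \emph{cut} is a vector $C\in\{0,\ldots,q\}^n$. The part of a real
sequence $\bA$ above $C$ is
\begin{equation}
[\bA]_C=\big(\lfloor 2^{-C_t}A(t)\rfloor\big)_{t=1}^n
\end{equation}
Cuts are ordered entrywise, with maximum $\vee$ and minimum $\wedge$. The
lowest cut is $0$ and the highest is $\top$. The cut $C+\kappa$ has entries
$\min\{C_t+\kappa,q\}$. Cuts may be random, in which case entropies
involving them are conditioned on them. We put $\|C\|=\E\sum_tC_t$. The
following facts will be used throughout.
\begin{enumerate}
\item[(F1)] If $C\le C'$, then $[\bA]_{C'}$ is a function of $[\bA]_C$, and
$H([\bA]_C\mid[\bA]_{C'})\le\|C'\|-\|C\|$.
\item[(F2)] If $\bA$ is a linear combination of $\bB_1,\ldots,\bB_k$ with
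bounded coefficients, which may depend on $\bG$, then
$H([\bA]_C\mid[\bB_1]_C,\ldots,[\bB_k]_C)=O(n)$.
\item[(F3)] If $\bA$ has average power $O(P)$, then $H([\bA]_\top)=O(n)$.
\item[(F4)] If $\bN$ is standard Gaussian noise independent of everything
else, then $h(\bA+\bN\mid W)=H([\bA]_0\mid W)+O(n)$.
\end{enumerate}
Fact (F1) counts binary digits. An integer sequence of bounded average
power has entropy $O(n)$, which gives (F2), (F3) and
$H([\bA]_0\mid\bA+\bN)=O(n)$. The last bound gives (F4), since
$h(\bA+\bN\mid[\bA]_0,W)$ lies between $h(\bN)$ and $h(\bN)+\frac n2$.

\subsection{Floor Lemma}

By (F1) and (F2), every cut $C$ gives an upper bound
$\|C\|+H([\bA]_C,[\bB]_C\mid W)$, up to $O(n\log q)$, on the entropy of a
quantized linear combination of $\bA$ and $\bB$. If one coefficient is
uncertain, then one of these bounds is tight.

\begin{lemma}[Floor lemma]\label{lem:floor}
Let $(W,\bA,\bB)$ be independent of $\bG$, where $W$ is discrete and
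$\bA,\bB$ have average power $O(P)$. For each $i$, there is a cut $T$,
which is a function of $(W,\bA,\bB)$, such that
\begin{equation}
H([\bA+\bG_i\bB]_0\mid W)\gtrsim\|T\|+H([\bA]_T,[\bB]_T\mid W,T)
\end{equation}
\end{lemma}

Informally, the combination reveals both signals above $T$ and is saturated
below $T$. The proof is in Appendix~\ref{app:floor}. Its collision estimate
is that of \cite{dj}, and the same kind of estimate underlies the dimension
profiles of projections in \cite{fh}. The sum-set inequalities of
\cite{dj-sumset} bound the same entropy in terms of power levels that are
fixed in advance. We need a tight cut, and so we let it depend on the
signals.

\subsection{Wiretap Coding}

\begin{lemma}[{\cite[Theorem 2]{xu}}]\label{lem:code}
Let $(V_i,X_i)$, $i=1,\ldots,K$, be independent pairs with finite alphabets
and $X_i^2\le P$. Let $\mathcal E_i=\{0\}$ in the IC-EE, and
$\mathcal E_i=\{0,\ldots,K\}\setminus\{i\}$ in the IC-CM-EE. Then rates
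arbitrarily close to the following are achievable:
\begin{equation}
R_i=\Big[I(V_i;Y_i)-\max_{j\in\mathcal E_i}I(V_i;Y_j\mid V_{-i})\Big]^+
\end{equation}
\end{lemma}

This is stated in \cite{xu} for the IC-CM-EE, and the argument is the same
for either choice of $\mathcal E_i$. Regard the errors as part of every
output. On average over independent random codebooks, user $i$ faces
memoryless wiretap channels with legitimate output $Y_i$ and eavesdropper
outputs $(Y_j,V_{-i})$, and the chain rule adds the leakages of the users.
A user with rate zero sends i.i.d.~symbols.

\section{Converse for IC-EE}\label{sec:ee}

Fix an achievable rate tuple and a code with $\epsilon\le1/q$. Since
$R_i=O(q)$, Fano's inequality gives $H(W_i\mid\bY_i)=O(n)$. Let
$\bL_i=\sum_{j\ne i}h_{ji}\bX_j$ be the interference at receiver $i$, and
let $\bS_i=\bY_i-\bN_i$ for $0\le i\le K$. By (F4),
\begin{equation}\label{eq:start}
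nR_i\lesssim I(W_i;[\bS_i]_0),\qquad I(W_1^K;[\bS_0]_0)\lesssim0
\end{equation}

\subsection{The Floors of the Receivers}

Apply Lemma~\ref{lem:floor} with $W=W_i$, $\bA=\hat h_i\bX_i+\bL_i$ and
$\bB=P^{-\alpha_i/2}\bX_i$, so that $\bA+\bG_i\bB=\bS_i$. We call the
resulting cut $T_i$ the \emph{floor} of receiver $i$.

For the rest of this section, all entropies are also conditioned on
$(T_1,\ldots,T_K)$, and all cuts are functions of this tuple. The tuple has
entropy at most $Kn\log(q+1)$, so the conditioning changes any discrete
entropy or mutual information by at most this amount. In particular,
\eqref{eq:start} still holds, and the users remain nearly independent:
\begin{equation}\label{eq:indep}
I(W_k,\bX_k;W_{-k},\bX_{-k})\lesssim0
\end{equation}

Let $\bA$ be any combination of the inputs as in (F2) in which $\bX_k$ has
a non-zero constant coefficient. For $C\le C'$,
\begin{equation}\label{eq:dom}
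H([\bA]_C\mid[\bA]_{C'},W_{-k})\gtrsim H([\bX_k]_C\mid[\bX_k]_{C'})
\end{equation}
To see this, condition further on $\bX_{-k}$. Then (F2) allows us to
replace $\bA$ by $\bX_k$ at both cuts, and \eqref{eq:indep} allows us to
drop $(W_{-k},\bX_{-k})$.

Put $\kappa_i=\lceil\alpha_iq\rceil$. The uncertainty of the direct gains
enters this section only through the next lemma.

\begin{lemma}\label{lem:expose}
For each $i$, we have
$H\big(W_i,[\bX_i]_{T_i+\kappa_i}\mid[\bS_i]_{T_i}\big)\lesssim0$.
\end{lemma}

\begin{proof}
Take $\bA,\bB$ as in the definition of $T_i$. By (F2), the pair
$([\bA]_{T_i},[\bB]_{T_i})$ determines $[\bS_i]_{T_i}$ up to entropy
$O(n)$. It determines $[\bX_i]_{T_i+\kappa_i}$ in the same sense, because
$2^{\kappa_i}\ge P^{\alpha_i/2}$; entries at which the cut is capped at $q$
are covered by (F3). Therefore,
\begin{equation}
H([\bS_i]_0\mid W_i)\gtrsim
\|T_i\|+H\big([\bS_i]_{T_i},[\bX_i]_{T_i+\kappa_i}\mid W_i\big)
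\end{equation}
Also $H([\bS_i]_0)\le\|T_i\|+H([\bS_i]_{T_i})$ by (F1). Subtracting and
using \eqref{eq:start},
\begin{equation}
nR_i\lesssim H(W_i)-H\big(W_i,[\bX_i]_{T_i+\kappa_i}\mid[\bS_i]_{T_i}\big)
\end{equation}
The lemma follows since $H(W_i)\le nR_i$.
\end{proof}

\subsection{Secrecy Penalty and Role of a Helper Between Cuts}

The secrecy penalty holds above every cut $C$. For each $k$, by (F3),
\eqref{eq:dom}, \eqref{eq:start} and (F2),
\begin{equation}\label{eq:penalty}
H([\bX_k]_C)\lesssim H([\bS_0]_C)\lesssim H([\bS_0]_C\mid W_1^K)
\lesssim\sum_{i=1}^KH([\bX_i]_C\mid W_i)
\end{equation}
This is our only use of secrecy in this section.

For $F\le C$, define the space that the interference leaves free at
receiver $i$ between these cuts:
\begin{equation}
\gamma_i(F,C)=\|C\|-\|F\|-H([\bL_i]_F\mid[\bL_i]_C)
\end{equation}
It is non-negative and additive along increasing chains of cuts. For any
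two cuts $T$ and $C$,
\begin{equation}\label{eq:submod}
\gamma_i(T,T\vee C)\le\gamma_i(T\wedge C,C)\le\gamma_i(0,C)
\end{equation}
Indeed, $\|T\vee C\|-\|T\|=\|C\|-\|T\wedge C\|$, and
$H([\bL_i]_T\mid[\bL_i]_{T\vee C})\ge H([\bL_i]_T\mid[\bL_i]_C)
=H([\bL_i]_{T\wedge C}\mid[\bL_i]_C)$.

\begin{lemma}\label{lem:helper}
Let $F\le C$, and let $M$ be a discrete function of $(W_i,\bX_i)$ and the
floors. If $H(M\mid[\bS_i]_F,[\bX_i]_C)\lesssim0$, then
$H(M)\lesssim H([\bX_i]_C)+\gamma_i(F,C)$.
\end{lemma}

\begin{proof}
By \eqref{eq:indep} and the hypothesis,
\begin{align}
H(M\mid[\bX_i]_C)
&\lesssim I(M;[\bS_i]_F\mid[\bX_i]_C,[\bL_i]_C)\\
&\le H([\bS_i]_F\mid[\bX_i]_C,[\bL_i]_C)
     -H([\bS_i]_F\mid W_i,\bX_i,[\bL_i]_C)
\end{align}
The first entropy is $\lesssim\|C\|-\|F\|$ by (F1) and (F2). The second is
$\gtrsim H([\bL_i]_F\mid[\bL_i]_C)$ by (F2) and \eqref{eq:indep}.
\end{proof}

\subsection{Layers}

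Given integers $0\le m\le b\le K$, define the increasing chain
\begin{equation}
C_0=0,\qquad C_r=T_1\vee\cdots\vee T_r\ \ (1\le r\le b),\qquad
C_{b+1}=C_b+\kappa_m,\qquad C_{b+2}=\top
\end{equation}
Layer $r$ lies between $C_{r-1}$ and $C_r$. We call layers $1,\ldots,b$ the
\emph{floor layers}, layer $b+1$ the \emph{window}, and layer $b+2$ the
\emph{top}. Put
\begin{equation}
\ell_r=\frac{\|C_r\|-\|C_{r-1}\|}{nq},\quad
x_{k,r}=\frac{H([\bX_k]_{C_{r-1}}\mid[\bX_k]_{C_r})}{nq},\quad
a_{i,r}=\ell_r-\max_{k\ne i}x_{k,r}
\end{equation}
Then $\sum_r\ell_r=1$ and $\ell_{b+1}\le\alpha_m+o(1)$, where $o(1)$
vanishes as $P\to\infty$, uniformly in the code. By \eqref{eq:dom},
\begin{equation}\label{eq:gamma-a}
\gamma_i(C_{r-1},C_r)\lesssim nq\,a_{i,r}
\end{equation}

Call an index $c$ \emph{admissible} for user $i$ in each of the following
cases: $c\in\{b,b+1\}$; $c=b+2$ and $i\le m$; $c=0$ and $i>b$. We claim
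that, for admissible $c$,
\begin{equation}\label{eq:user}
\frac{R_i}{q}+\frac{H([\bX_i]_{C_{b+1}}\mid W_i)}{nq}
\le\sum_{r>c}x_{i,r}+\sum_{r\le c}a_{i,r}
   -\mathbf 1\{i\le b\}\,a_{i,i}+o(1)
\end{equation}
Apply Lemma~\ref{lem:helper} with $M=(W_i,[\bX_i]_{C_{b+1}})$ and $C=C_c$.
Take $F=T_i$ if $i\le b$, and $F=0$ otherwise; in both cases $F\le C$. The
message is recovered from $[\bS_i]_F$ by Lemma~\ref{lem:expose}. If
$c\le b+1$, then the second component of $M$ is a function of $[\bX_i]_C$.
If $c=b+2$, then $i\le m$ and $T_i+\kappa_i\le C_{b+1}$, so that this
component is also recovered by Lemma~\ref{lem:expose}. Thus the hypothesis
of Lemma~\ref{lem:helper} holds. By (F3),
$H([\bX_i]_{C_c})\lesssim nq\sum_{r>c}x_{i,r}$. If $i>b$, then
\eqref{eq:gamma-a} gives \eqref{eq:user}. If $i\le b$, then
$C_i=T_i\vee C_{i-1}$, and \eqref{eq:submod} yields
\begin{equation}
\gamma_i(T_i,C_c)\le\gamma_i(0,C_{i-1})+\gamma_i(C_i,C_c)
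\end{equation}
Layer $i$ is missing on the right, and \eqref{eq:gamma-a} again gives
\eqref{eq:user}.

Now choose an admissible index $c_i$ for every user. Let
$\cB_r=\{i:c_i<r\}$. Let $\cA_r=\{i:c_i\ge r\}$, with user $r$ removed when
$r\le b$. Sum \eqref{eq:user} over $i$ and use \eqref{eq:penalty} at
$C_{b+1}$. With $d=\sum_iR_i/q$, we obtain
\begin{equation}\label{eq:master}
d\le\sum_{r=1}^{b+2}\Big(\sum_{i\in\cA_r}a_{i,r}+\sum_{i\in\cB_r}x_{i,r}\Big)
-\max_kx_{k,b+2}+o(1)
\end{equation}
We may also average this bound over random choices of the indices.

\subsection{Combining the Bounds}

Fix a minimizing pair $(m_1,m_2)$ in \eqref{eq:mu}. The set
$\cJ=\{m_1+1,\ldots,K\}$ has at least two members. Let $\bar x_r$ be the
average of $x_{k,r}$ over $k\in\cJ$. We will bound each layer of
\eqref{eq:master} by
\begin{equation}\label{eq:avg}
\sum_{i\in\cA_r}a_{i,r}+\sum_{i\in\cB_r}x_{i,r}
\le|\cA_r|(\ell_r-\bar x_r)+|\cB_r|\,\bar x_r
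\end{equation}
This is valid in two situations.

(i) It holds if $|\cA_r|\ge\max\{2,|\cB_r|\}$. Let $x+\Delta$ and $x$ be
the two largest of $x_{1,r},\ldots,x_{K,r}$, with $\Delta\ge0$. Apart from
one user attaining the largest value, all users have
$a_{i,r}=\ell_r-x-\Delta$ and $x_{i,r}\le x$. That user exceeds both values
by $\Delta$. Since $\cA_r$ and $\cB_r$ are disjoint, the left side of
\eqref{eq:avg} is at most
\begin{equation}
|\cA_r|\ell_r-(|\cA_r|-|\cB_r|)\,x-(|\cA_r|-1)\Delta
\end{equation}
Now use $\bar x_r\le x+\frac\Delta2$ and
$0\le|\cA_r|-|\cB_r|\le2(|\cA_r|-1)$.

(ii) It holds in expectation if $\cB_r\subseteq\cJ$ and the distribution of
$(\cA_r,\cB_r)$ is invariant under permutations of $\cJ$. Indeed,
$a_{i,r}\le\ell_r-\bar x_r$ for $i\notin\cJ$. The same is true on average
over $i\in\cJ$, because the maximum over $k\ne i$ is at least the average
over $\cJ\setminus\{i\}$.

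We use three choices of indices.
\begin{enumerate}
\item Let $m\in\{m_1,m_2\}$ with $m<K$, and let $b=m$. Users $i\le m$ take
index $b+2$. One uniformly chosen user $i>m$ takes $b$ or $b+1$ with equal
probability. The remaining users take $0$.
\item Let $m=m_1$ and $b=K$. Proceed as in the first choice, except that
the remaining users take $b$.
\item Let $m=b=K$. User $K$ takes $b+1$ or $b+2$ with equal probability,
and all other users take $b+2$.
\end{enumerate}
The expected values of $(|\cA_r|,|\cB_r|)$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|ccc}
choice & floor layers & window & top\\ \hline
1 & $(m,\,K-m-1)$ & $(m+\frac12,\,K-m-\frac12)$ & $(m,\,K-m)$\\
2 & $(K-1,\,0)$ & $(m+\frac12,\,K-m-\frac12)$ & $(m,\,K-m)$\\
3 & $(K-1,\,0)$ & $(K,\,0)$ & $(K-\frac12,\,\frac12)$
\end{tabular}
\end{center}
Situation (ii) covers choice 1 with $m=m_1$, and the window and top of
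choice 2. Situation (i) covers every realization in the other cases,
because $K\ge3$ and $2m_2\ge K$.

Insert the table into \eqref{eq:master}, using
$\max_kx_{k,b+2}\ge\bar x_{b+2}$. Each layer then contributes at most
$\frac{p_m}{2}\ell_r+(K-1-p_m)\bar x_r$, with the following corrections.
The window adds $\frac12\ell_{b+1}$. Each floor layer adds
$-(K-1-m)(2\bar x_r-\ell_r)$ in choice 2, and $\frac12(2\bar x_r-\ell_r)$
in choice 3.

Let $\theta=2\sum_r\bar x_r-1$. By the chain rule, $\theta$ does not depend
on $m$ or $b$. For $b=K$, let $\varphi=\sum_{r=1}^K(2\bar x_r-\ell_r)$,
which does not depend on $m$. With
\begin{equation}
Q_m=K-1+\alpha_m+(K-1-p_m)\theta
\end{equation}
the three choices give
\begin{align}
2d&\le Q_m+o(1),\qquad m\in\{m_1,m_2\},\ m<K\label{eq:b1}\\
2d&\le Q_{m_1}-2(K-1-m_1)\varphi+o(1)\label{eq:b2}\\
2d&\le Q_K+\varphi+o(1)\label{eq:b3}
\end{align}
Let $\lambda=(p_{m_2}-K+1)/(p_{m_2}-p_{m_1})$. These weights eliminate
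$\theta$:
\begin{equation}
\lambda Q_{m_1}+(1-\lambda)Q_{m_2}=K-1+\mu
\end{equation}
If $m_2<K$, combine the two instances of \eqref{eq:b1}. If $m_2=K$ and
$\varphi\le0$, combine \eqref{eq:b1} and \eqref{eq:b3}. If $m_2=K$ and
$\varphi>0$, combine \eqref{eq:b2} and \eqref{eq:b3}; here
$\lambda\ge\frac12$ and $K-1-m_1\ge1$, so the total coefficient of
$\varphi$ is negative. In every case $2d\le K-1+\mu+o(1)$, which is the
converse of Theorem~\ref{thm:ee}.

\section{Converse for IC-CM}

\subsection{Arbitrary Exponents}

It suffices to recover the inequality between the two ends of
\eqref{eq:penalty}. Given $k$, choose a receiver $j\ne k$. Reliability and
secrecy give
$I(W_{-j};\bY_j\mid W_j)\le I(W_{-j};\bY_j)+H(W_j\mid\bY_j)\lesssim0$. By
(F4), $I(W_{-j};[\bS_j]_0\mid W_j)\lesssim0$, and this survives
conditioning on the floors. Hence, by \eqref{eq:dom},
\begin{equation}
H([\bX_k]_C)\lesssim H([\bS_j]_C\mid W_j)\lesssim H([\bS_j]_C\mid W_1^K)
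\lesssim\sum_{i=1}^KH([\bX_i]_C\mid W_i)
\end{equation}
The rest of Section~\ref{sec:ee} is unchanged and proves the upper bound of
Theorem~\ref{thm:cm}.

\subsection{Finite Precision}

Let $\alpha_K=0$. We no longer condition on the floors. For $i\ne j$,
define
\begin{equation}
\bY_{ij}=\bh_{ii}\bX_i+h_{ji}\bX_j+\bN_i,\qquad
\bY_{ii}=\bh_{ii}\bX_i+\bN_i
\end{equation}
These are the outputs of receiver $i$ with one interferer and with none.
Apply Lemma~\ref{lem:floor} with $\bA=\hat h_i\bX_i+h_{ji}\bX_j$ and
$\bB=\bX_i$, where $W$ is either $W_i$ or a constant. By (F1), (F2) and
(F4),
\begin{equation}\label{eq:swap}
h(\bY_{ij}\mid W)\gtrsim\|T\|+H([\bX_i]_T,[\bX_j]_T\mid W,T)
\gtrsim h(\bY_{ji}\mid W)
\end{equation}
This is a comparison of the kind introduced in \cite{dj}. Taking instead
$\bA=\hat h_i\bX_i$ gives $h(\bY_{ii})\gtrsim H([\bX_i]_0)$, and therefore
$h(\bY_{ij})\lesssim h(\bY_{ii})+h(\bY_{jj})$. Put
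$f_{ij}=h(\bY_{ij})-h(\bY_{jj})$. Since $h(\bY_{ji})\lesssim nq$,
\begin{equation}\label{eq:pair}
f_{ij}+f_{ji}\lesssim nq
\end{equation}

Now regard receiver $j$ as the eavesdropper. For any $k\ne j$,
\begin{align}
f_{kj}
&\lesssim h(\bY_j)-h(\bY_{jj})\label{eq:c1}\\
&\lesssim h(\bY_j\mid W_{-j})-h(\bY_{jj})=I(\bX_{-j};\bY_j\mid W_{-j})
   \label{eq:c2}\\
&\le\sum_{i\ne j}I(\bX_i;\bY_{ji}\mid W_i)
 =\sum_{i\ne j}\big[h(\bY_{ji}\mid W_i)-h(\bY_{jj})\big]\label{eq:c3}\\
&\lesssim\sum_{i\ne j}(f_{ij}-nR_i)\label{eq:c4}
\end{align}
Here \eqref{eq:c1} uses \eqref{eq:swap} and $h(\bY_{jk})\le h(\bY_j)$, and
\eqref{eq:c2} is secrecy. Step \eqref{eq:c3} is the usual submodularity of
the entropy of independent sums \cite{madiman}: apply the chain rule, and
reveal all other interfering inputs in each term. Step \eqref{eq:c4} uses
\eqref{eq:swap} and $nR_i\lesssim I(W_i;\bY_{ij})$, which holds because
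$\bY_i$ is a degraded version of $\bY_{ij}$.

Averaging over $k\ne j$, summing over $j$ and using \eqref{eq:pair},
\begin{equation}
(K-1)\,n\sum_{i=1}^KR_i\lesssim\frac{K-2}{K-1}\sum_j\sum_{i\ne j}f_{ij}
\lesssim\frac{K(K-2)}{2}\,nq
\end{equation}
Thus $D_{\rm CM}\le\frac{K(K-2)}{2K-2}$ when $\alpha_K=0$. Both converses
of this section also apply to the IC-CM-EE.

\section{Achievability}

\subsection{Background}

The scheme of \cite{xu} has $K$ blocks of directions. Block $i$ is jammed
by user $i$ and is nearly invariant under $h_{ii}$. Receiver $i$ sees this
block once. It sees every other block twice, once as interference and once
as desired signal. If $h_{ii}$ has an error of order $P^{-\alpha_i/2}$,
then this alignment survives provided that block $i$ has amplitude at most
about $P^{\alpha_i/2}$.

For example, let $K=3$ and
$(\alpha_1,\alpha_2,\alpha_3)=(\frac25,\frac45,1)$, and give each block
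$\frac15$ d.o.f. At receiver 3, the blocks need $\frac25$, $\frac25$ and
$\frac15$ d.o.f., which fit exactly between consecutive amplitudes. At
receiver 1, they need $\frac15$, $\frac25$ and $\frac25$. Block 3 does not
fit above the amplitude of block 2, but its excess can use the space saved
by block 1. Each user obtains $\frac25$ secure d.o.f., as with exact
knowledge. In general, the block sizes are read from a supporting line of
the envelope, and one more block fills the levels above $\alpha_K$.

\subsection{General Achievable Scheme}

\emph{Block sizes.} Let $\eta$ be the slope of a supporting line of the
envelope at $K-1$, so that
\begin{equation}\label{eq:support}
\mu+\eta(p_m-K+1)\le\alpha_m,\qquad 0\le m\le K
\end{equation}
The case $m=0$ shows that $\eta\ge0$. Put $\alpha_{K+1}=1$ and
\begin{equation}
\sigma_m=\tfrac12\big(\mu+\eta(2m-K+1)\big)^+\ \ (0\le m<K),\qquad
\sigma_K=\frac{\alpha_K+\eta}{2},\qquad
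\sigma_{K+1}=\sigma=\frac{1+\eta}{2}
\end{equation}
Block $m\in\{1,\ldots,K+1\}$ has size $\nu_m=\sigma_m-\sigma_{m-1}$. By
\eqref{eq:support}, $\sigma_0=0$ and
\begin{gather}
2\sigma_m\le\alpha_m\quad\text{and}\quad0\le\nu_m\le\eta
  \qquad(1\le m<K)\label{eq:sizes1}\\
\nu_K=\frac{\alpha_K-\mu-(K-2)\eta}{2}\ge\eta,\qquad
\nu_{K+1}=\frac{1-\alpha_K}{2}\label{eq:sizes2}
\end{gather}

\emph{Alphabets.} Let $\cH_{K+1}$ consist of the cross gains and the $g_j$,
and let $\cH_m=\cH_{K+1}\cup\{\hat h_m\}$ for $m\le K$. Fix $\delta>0$. We
use polynomial alphabets and a growth argument in the spirit of
\cite{wsv,sb}. For a given $m$, let $\mathcal P_e$ be the set of values at
$\cH_m$ of the integer polynomials of degree at most $e$ whose coefficients
have absolute sum at most $(2K)^e$. Since $\log|\mathcal P_e|$ is positive
and grows at most polynomially in $e$, there is an $e$ with
$\log|\mathcal P_{e+1}|\le(1+\delta)\log|\mathcal P_e|$. Put
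$\cC_m=\mathcal P_e$ and $\cC_m^+=\mathcal P_{e+1}$. Any sum of at most
$2K$ products $hc$, with $h\in\cH_m$ and $c\in\cC_m$, lies in $\cC_m^+$.
These alphabets do not depend on $P$, and constants in this section may
depend on them.

\emph{Signals.} Block $m$ consists of $M_m$ streams, where
$M_m\log|\cC_m|=\nu_mq+O(1)$ and $M_{K+1}$ is divisible by $K-1$. Each
stream $l$ of block $m$ has a direction
\begin{equation}\label{eq:beta}
\beta_l\in\big[0,\;P^{\alpha_m/2}/q^2\big]
\end{equation}
which is common to all users and will be chosen later. User $i$ sends
\begin{equation}
X_i=\sum_l\beta_l(v_{il}+u_{il})
\end{equation}
The symbols $v_{il}$ are uniform on the alphabet of their block, and we put
$V_i=(v_{il})_l$. Split block $K+1$ into $K-1$ equal parts. The jamming
symbols $u_{il}$ are uniform on the same alphabets in the following places,
and zero elsewhere:
\begin{enumerate}
\item Each user $i$ jams block $i$.
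\item Each user $i<K$ also jams part $i$ of block $K+1$.
\item In the IC-CM-EE only, user $K$ draws one vector of $M_{K+1}/(K-1)$
symbols and repeats it in all parts of block $K+1$.
\end{enumerate}
Apart from this repetition, all symbols are independent. There are $O(q)$
streams, so $X_i^2\le P$ for large $P$.

Let $U_i$ denote the jamming of user $i$ in block $K+1$. Then
$\sum_iH(U_i)=wq+O(1)$, where
\begin{equation}\label{eq:w}
w=\frac{1-\alpha_K}{2}\ \text{ in the IC-EE},\qquad
w=\frac{K}{K-1}\cdot\frac{1-\alpha_K}{2}\ \text{ in the IC-CM-EE}
\end{equation}

\subsection{Performance Analysis}

For $1\le j\le K$, define
\begin{equation}
s_{jl}=\sum_{i\ne j}h_{ij}(v_{il}+u_{il})
   +\mathbf 1\{l\in\text{block }j\}\,\hat h_ju_{jl},\qquad
s_{0l}=\sum_{i=1}^Kg_i(v_{il}+u_{il})
\end{equation}
Then $Z=\sum_l\beta_ls_{0l}+N_0$ and
\begin{equation}\label{eq:rx}
Y_j=h_{jj}\sum_l\beta_lv_{jl}
  +h_{jj}\sum_{l\in\text{block }K+1}\beta_lu_{jl}
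  +\sum_l\beta_ls_{jl}+E_j+N_j
\end{equation}
The misalignment is
$E_j=P^{-\alpha_j/2}G_j\sum_{l\in\text{block }j}\beta_lu_{jl}$. By
\eqref{eq:beta}, $|E_j|\le1$ for large $P$. For $0\le j\le K$, the entries
of $s_j=(s_{jl})_l$ in block $m$ belong to $\cC_m^+$, so that
\begin{equation}\label{eq:hs}
H(s_j)\le(1+\delta)\sigma q+O(1)
\end{equation}

\emph{Leakage.} Let $j=0$ in the IC-EE, and let $0\le j\le K$ in the
IC-CM-EE. We claim that $H(s_j\mid V_1^K)\ge\sigma q-O(1)$. In blocks
$1,\ldots,K$, each entry of $s_j$ contains exactly one jamming symbol, with
a non-zero coefficient; note that $\hat h_j\ne0$ by \eqref{eq:generic}.
Consider block $K+1$. If $j\in\{0,K\}$, then $s_j$ determines
$U_1,\ldots,U_{K-1}$ given $V_1^K$ and $U_K$. If $1\le j<K$, then given
$V_1^K$, part $j$ determines $U_K$, after which the other parts determine
$K-2$ further vectors $U_i$. In both cases this block has entropy at least
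$\nu_{K+1}q-O(1)$, which proves the claim.

For $j\ge1$, reveal $s_j$ and $U_j$ to receiver $j$. The vector $U_j$ is
independent of $(s_j,V_1^K)$. Given also $V_j$, only $E_j+N_j$ remains in
\eqref{eq:rx}, and it carries $O(1)$ bits. For $j=0$, the output is a noisy
function of $s_0$. Hence, for $i\ne j$,
\begin{equation}\label{eq:leak}
I(V_i;Y_j\mid V_{-i})\le H(s_j)-H(s_j\mid V_1^K)+O(1)
\le\delta\sigma q+O(1)
\end{equation}

\emph{Desired information.} From \eqref{eq:rx} and \eqref{eq:hs},
\begin{equation}\label{eq:hyv}
h(Y_i\mid V_i)\le(1+\delta)\sigma q+H(U_i)+O(1)
\end{equation}
The bounds so far hold uniformly over the directions in \eqref{eq:beta}. It
remains to choose directions that make the output entropies large.

\begin{lemma}\label{lem:fill}
If the $\beta_l$ are independent and uniform on the intervals
\eqref{eq:beta}, then $\E_\beta\,h(Y_i)\ge y_iq-o(q)$, where
$y_i=\min\{1,\,1+\eta-\nu_i\}$.
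\end{lemma}

\begin{proof}
Fix $k\ne i$ and a value of $G_i$. Condition on all symbols except $V_k$
and the $v_{il}$ outside block $i$. This does not increase $h(Y_i)$. Up to
a known shift, it leaves $B+N_i$, where
\begin{equation}
B=\sum_l\beta_lb_l,\qquad
b_l=h_{ki}v_{kl}+\mathbf 1\{l\notin\text{block }i\}\,h_{ii}v_{il}
\end{equation}
As $P\to\infty$, the gain $h_{ii}$ tends to $\hat h_i$ if $\alpha_i>0$, and
equals $\hat h_i+G_i$ otherwise. By \eqref{eq:generic} and countability,
for almost every $G_i$ this limit lies outside all the fields
$\mathbb Q(\cH_m)$ with $m\ne i$. The alphabets are finite. Thus, for large
$P$, different choices of the symbols appearing in $b_l$ give values that
are separated by a positive constant, which may depend on $G_i$.

Form $B'$ from an independent copy of these symbols and the same
directions. Let $m$ be the last block in which the two copies differ, with
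$m=0$ if they agree everywhere. They agree in all blocks after $m$ with
probability $O(2^{-q[2(\sigma-\sigma_m)-\nu_i\mathbf 1\{i>m\}]})$. If they
differ in a stream $l$ of block $m$, then $|B-B'|<1$ confines $\beta_l$,
given the other directions, to an interval of bounded length. This has
probability $O(q^22^{-q\alpha_m})$, a bound which is trivially valid for
$m=0$ as well. Therefore,
\begin{equation}
\Pr(|B-B'|<1)=O\Big(q^2\sum_{m=0}^{K+1}2^{-qe_m}\Big),\qquad
e_m=\alpha_m-2\sigma_m+1+\eta-\nu_i\mathbf 1\{i>m\}
\end{equation}
By \eqref{eq:sizes1}, $e_m\ge1+\eta-\nu_i$ for $m<K$, while
$e_K=e_{K+1}=1$. Entropy is at least minus the logarithm of the collision
probability. Jensen's inequality then gives
$\E_\beta H(\lfloor B\rfloor)\ge y_iq-O(\log q)$, and (F4) transfers this
bound to $h(B+N_i)$. Finally, the output entropy is at least $h(N_i)$ for
every $G_i$, so Fatou's lemma allows us to average over $G_i$.
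\end{proof}

By \eqref{eq:sizes1} and \eqref{eq:sizes2}, $y_i=1$ for $i<K$ and
$y_K=1+\eta-\nu_K$. For each $P$, fix directions for which $\sum_ih(Y_i)$
is at least its average. Combine Lemmas~\ref{lem:code} and~\ref{lem:fill}
with \eqref{eq:leak} and \eqref{eq:hyv}. Letting $P\to\infty$ and then
$\delta\to0$, we obtain the sum secure d.o.f.
\begin{equation}
K+\eta-\nu_K-\frac{K(1+\eta)}{2}-w=\frac{K-\alpha_K+\mu}{2}-w
\end{equation}
By \eqref{eq:w}, this equals $\frac{K-1+\mu}{2}$ in the IC-EE, and
$\frac{K-1+\mu}{2}-\frac{1-\alpha_K}{2K-2}$ in the IC-CM-EE. A code for the
IC-CM-EE also serves the IC-CM. This completes the proofs of
Theorems~\ref{thm:ee} and~\ref{thm:cm}.

\section{Conclusion}

We have quantified the value of the direct gains for secrecy in Gaussian
interference channels with $K\ge3$ users, known cross and eavesdropper
gains, and generic nominal direct gains. With an external eavesdropper, the
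sum secure d.o.f.~is determined by one value of the convex envelope of the
ordered precision exponents. The advantage of the scheme of \cite{xu} over
the earlier alignment schemes disappears under finite precision, and it is
fully retained exactly when the exponents lie on or above a staircase. We
have not determined the exact value for confidential messages when
$0<\alpha_K<1$. Our converse also uses the independence of the errors over
time, and does not cover a direct gain that is unknown but constant.

\appendix

\section{Proof of Lemma \ref{lem:floor}}\label{app:floor}

Let $\xi=(a,b)=([\bA]_0,[\bB]_0)$, and note that
$[\xi]_C=([\bA]_C,[\bB]_C)$. The entries of $[\bA+\bG_i\bB]_0$ and
$[a+\bG_ib]_0$ differ by bounded integers, so we may work with the latter.
By (F3), we may also include $[\xi]_\top$ in $W$, at a cost of $O(n)$. We
argue for each value of the enlarged $W$ and average at the end. Given this
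value, $\xi$ lies in a box with $2^q$ integer points on each side.

Consider two points $\xi=(a,b)$ and $\xi'=(a',b')$ of the box, and put
$\rho_t=\max\{|a_t-a'_t|,|b_t-b'_t|\}$. They have the same image
$[a+\bG_ib]_0$ only if
\begin{equation}\label{eq:collide}
|a_t-a'_t+G_i(t)(b_t-b'_t)|<1\qquad\text{for all }t
\end{equation}
Suppose that $\rho_t\ge1$. Since $G_i(t)$ is bounded, \eqref{eq:collide}
forces $b_t\ne b'_t$ and $\rho_t=O(|b_t-b'_t|)$. It then confines $G_i(t)$
to an interval of length $O(1/\rho_t)$. Let $C$ be the lowest cut with
$\rho_t<2^{C_t}$ for all $t$. The errors are independent over time and have
bounded density, so \eqref{eq:collide} has probability at most
$c^n2^{-\|C\|}$ for a constant $c$. Moreover, $[\xi]_C$ and $[\xi']_C$
differ by at most one in each of their $2n$ entries.

Now let $\xi'$ be an independent copy of $\xi$. For each deterministic cut
$C$, let $\pi_C(\xi)$ be the probability over $\xi'$ that $[\xi']_C$
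differs from $[\xi]_C$ by at most one in every entry. Let $T=T(\xi)$ be a
cut that maximizes $2^{-\|C\|}\pi_C(\xi)$. Applying Jensen's inequality to
the average over $\bG$, and noting that there are $(q+1)^n$ cuts,
\begin{align}
H([a+\bG_ib]_0\mid\bG)
&\ge-\E\log\Big(c^n\sum_C2^{-\|C\|}\pi_C(\xi)\Big)\\
&\ge\|T\|-\E\log\pi_T(\xi)-n\log\big(c(q+1)\big)
\end{align}
For fixed $C$, the number $\pi_C(\xi)$ depends only on $[\xi]_C$, and its
sum over the values of $[\xi]_C$ is at most $9^n$. Apply Gibbs' inequality
to the distribution of $[\xi]_C$ given $T=C$, and average over $C$. This
gives
\begin{equation}
-\E\log\pi_T(\xi)\ge H([\xi]_T\mid T)-n\log9
\end{equation}
and the lemma follows.

\end{document}
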